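\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Do the Sets Where the Resolvent is Like a Rank One Matrix Determine the Pseudospectra?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a square matrix $A$ and $\epsilon\in(0,1)$, let $S_\epsilon(A)$ be the set of points $z$ at which $(A-zI)^{-1}$ is within relative distance $\epsilon$ of a rank one matrix. These sets record only a ratio of two singular values. We show that, taken together, they nevertheless determine the norm of the resolvent wherever its largest singular value is simple. If $A$ is nonderogatory, they determine the size of $A$ and all singular values of $A-zI$ for all $z$, and hence the pseudospectra. For fixed $\epsilon$ and $n\geq3$, and for almost every $n$ by $n$ matrix $A$, one arc of the boundary of $S_\epsilon(A)$ already determines these singular values among matrices of size $n$. In contrast, when size and norm are unrestricted, matrices with uniformly close ratios can have arbitrarily different resolvent norms, and $S_\epsilon(A)$ can have arbitrarily many components that contain no eigenvalue. We also show that the eigenvalues, together with the absolute value of the inner product of the leading left and right singular vectors of the resolvent, determine the pseudospectra of every matrix.
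\end{abstract}

\section{Introduction}\label{sec:intro}
Let $A$ be a complex square matrix of size $n\geq2$, and let $s_1^A(z)\leq\cdots\leq s_n^A(z)$ be the singular values of $A-zI$ in {\em increasing} order. Their reciprocals are the singular values of the resolvent $(A-zI)^{-1}$, so the relative error in the best rank one approximation to the resolvent is
\[
\rho_A(z):=s_1^A(z)/s_2^A(z).
\]
At eigenvalues we set $\rho_A=0$. Greenbaum, Kyanfar, and Salemi \cite{GKS}, following observations in \cite{GW}, introduced the sets
\[
S_\epsilon(A):=\{z\in\mathbb{C}:\rho_A(z)<\epsilon\},\qquad 0<\epsilon<1,
\]
which have since been used in the study of $K$-spectral sets \cite[Section 4.5]{CG}. They compared them with the pseudospectra \cite{TE},
\[
\Lambda_\epsilon(A):=\{z\in\mathbb{C}:s_1^A(z)<\epsilon\},\qquad \epsilon>0.
\]
For matrices with distinct eigenvalues, \cite[Theorem 2]{GKS} gives inclusions between the two families inside certain disks. The constants depend on the values of $s_2^A$ at the eigenvalues, and an example is reported there in which the two kinds of sets look nothing alike.

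We ask whether the pseudospectra can be recovered from the sets $S_\epsilon(A)$ alone. One might expect not, since a factor common to $s_1^A(z)$ and $s_2^A(z)$ cancels in $\rho_A(z)$. Our main result is that this factor is not lost. To state it, put
\[
\Omega(A):=\{z\in\mathbb{C}:s_1^A(z)<s_2^A(z)\}.
\]
Recall that $A$ is {\em nonderogatory} if each eigenvalue has only one Jordan block, or equivalently, if $s_2^A>0$ everywhere. This includes matrices with distinct eigenvalues and unreduced Hessenberg matrices. Two matrices $A$ and $B$ have {\em super-identical pseudospectra} \cite{FBR} if they have the same size and $s_j^A(z)=s_j^B(z)$ for all $j$ and $z$.

\begin{theorem}\label{thm:main}
Let $A$ and $B$ be square matrices, possibly of different sizes, such that $S_\epsilon(A)=S_\epsilon(B)$ for all $\epsilon\in(0,1)$. Then:
\begin{enumerate}
\item $s_1^A=s_1^B$ and $s_2^A=s_2^B$ on $\Omega(A)$.
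\item If $A$ is nonderogatory, then $A$ and $B$ have super-identical pseudospectra.
\end{enumerate}
\end{theorem}

The question of what pseudospectra determine goes back to Greenbaum and Trefethen \cite{GT}, and the same question for the full list of singular values of $A-zI$ is treated in \cite{AGV,FBR,RW}. In that work the resolvent norm is part of the data. We know of no earlier result that recovers it from a ratio.

Section \ref{sec:examples} gives examples that mark the limits of Theorem \ref{thm:main}, and Section \ref{sec:pseudo} contains the proof. The main step is to show that two matrices with the same ratio have gaps $s_2^2-s_1^2$ that differ by a constant.

In Section \ref{sec:contours} we ask how many of the sets are needed when the size $n$ is known. For nonderogatory matrices, any $n^2(n-1)^2$ of them suffice, while $n-2$ may not. For $n\geq3$ and almost every matrix, one arc of one contour suffices.

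Section \ref{sec:approx} shows that, away from the origin, $\rho_A$ can be uniformly close to any continuous function with values in $[0,1]$ and limit $1$ at infinity, while the resolvent norm is as large as we please. Section \ref{sec:inner} treats the other quantity studied in \cite{GKS}, the inner product of the leading singular vectors. Consequences and open problems are collected in Section \ref{sec:open}.

In what follows, $\|\cdot\|$ is the 2-norm, $A^H$ is the conjugate transpose of $A$, and $J_d$ is the nilpotent Jordan block of size $d$. The matrices $A$ and $B$ have sizes $n\geq2$ and $m\geq2$, and we write $t_j^A:=(s_j^A)^2$.

\section{Examples}\label{sec:examples}
For $a\geq0$ and $r=|z|>0$, the singular values of $aJ_2-zI$ are $\psi_a(r)$ and $r^2/\psi_a(r)$, where
\begin{equation}\label{psi}
\psi_a(r):=\frac{r^2}{\sqrt{r^2+a^2/4}+a/2}\leq r .
\end{equation}
Three examples can be read off from this formula.

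First, let $A=J_2\oplus J_2$ and $B=2A$. Every singular value is double, so $S_\epsilon(A)=S_\epsilon(B)=\{0\}$ for all $\epsilon$, although the pseudospectra differ. Thus part 1 of Theorem \ref{thm:main} does not extend to the whole plane, and part 2 needs its hypothesis.

Second, $J_2\oplus J_2$ and $J_2\oplus0\oplus0$ have the same pseudospectra, but their ratios at $z\neq0$ are $1$ and $\psi_1(r)/r$. So in general the pseudospectra do not determine the sets $S_\epsilon$.

Third, let $A=J_2\oplus J_2\oplus0$ and $B=J_2\oplus0$. With $\psi=\psi_1(r)$, the two lists of singular values are
\[
\psi,\ \psi,\ r,\ r^2/\psi,\ r^2/\psi\qquad\mbox{and}\qquad\psi,\ r,\ r^2/\psi .
\]
For all $z\neq0$ we have $s_2^A/s_3^A=s_2^B/s_3^B<1$, and yet $s_2^A\neq s_2^B$. Hence part 1 becomes false if the pair $(s_1,s_2)$ is replaced by $(s_2,s_3)$.

\section{Recovering the Pseudospectra}\label{sec:pseudo}
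The numbers $t_j^A(z)$ are the roots, for $w=\bar z$, of the polynomial
\[
P_A(z,w,t):=\det\bigl(tI-(A^H-wI)(A-zI)\bigr).
\]
Thus $A$ and $B$ have super-identical pseudospectra exactly when $P_A=P_B$; cf.\ \cite{FBR}. We treat $z$ and $w$ as independent complex variables. Since
\[
(A^H-wI)(A-zI)=zwI-wA-zA^H+A^HA,
\]
every root $t$ satisfies
\begin{equation}\label{growth}
|t-zw|\leq\|A\|\,(|z|+|w|+\|A\|).
\end{equation}
If $\lambda_1,\ldots,\lambda_n$ are the eigenvalues of $A$, then also
\begin{equation}\label{det}
P_A(z,w,0)=(-1)^n\prod_{j=1}^n(z-\lambda_j)(w-\bar\lambda_j).
\end{equation}

We will work on one line at a time. Given a line through $z_0$ with direction $\omega$, $|\omega|=1$, put
\[
z(x):=z_0+\omega x,\qquad w(x):=\bar z_0+\bar\omega x .
\]
By Rellich's theorem \cite[Chapter II, Theorem 6.1]{Kato}, the eigenvalues of a Hermitian matrix that depends analytically on a real parameter can be numbered so as to be analytic. So there are real analytic functions $\alpha_i$ and $\beta_k$ on $\mathbb{R}$, which we call {\em branches}, with
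\begin{equation}\label{branches}
P_A(z(x),w(x),t)=\prod_{i=1}^n(t-\alpha_i),\qquad
P_B(z(x),w(x),t)=\prod_{k=1}^m(t-\beta_k).
\end{equation}
They generate a finite Galois extension of $\mathbb{C}(x)$, which is the field of meromorphic functions on a compact connected Riemann surface $X$. The identities (\ref{branches}) hold on $X$. By (\ref{growth}), each branch is finite wherever $x$ is finite and equals $x^2+O(|x|)$ near each pole of $x$. Two branches that are not identical agree at only finitely many points. The line therefore splits into finitely many intervals, on each of which every $t_j^A$ and $t_j^B$ coincides with a single branch.

Call $(z,w)\in\mathbb{C}^2$ {\em exceptional} if $t=0$ is a multiple root of $P_A(z,w,t)$. Call the line {\em good} for $A$ if $(z(x),w(x))$ is not exceptional for any complex $x$.

\begin{lemma}\label{lem:good}
If $A$ is nonderogatory, then all but finitely many lines through any given point $z_0$ are good for $A$.
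\end{lemma}
\begin{proof}
Since $t_2^A>0$, no point $(z,\bar z)$ is exceptional. By (\ref{det}), an exceptional point lies on one of the complex lines $z=\lambda_j$ or $w=\bar\lambda_j$. On such a line, $\partial_tP_A(z,w,0)$ is a polynomial in one variable that does not vanish at $(\lambda_j,\bar\lambda_j)$. Hence there are finitely many exceptional points. None of them is $(z_0,\bar z_0)$, so each excludes at most one value of $\omega^2=(z-z_0)/(w-\bar z_0)$.
\end{proof}

\begin{lemma}\label{lem:ratio}
Suppose that on some line $\alpha_i\beta_l\equiv\alpha_j\beta_k$, where $i\neq j$. Then
\[
E:=(\beta_l-\beta_k)-(\alpha_j-\alpha_i)
\]
is constant. If the line is good for $A$, then $E=0$, $\beta_k\equiv\alpha_i$, and $\beta_l\equiv\alpha_j$.
\end{lemma}
\begin{proof}
The hypothesis can be rewritten as
\begin{equation}\label{key}
(\beta_k-\alpha_i)(\alpha_j-\alpha_i)=E\,\alpha_i .
\end{equation}
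Near a pole of $x$, both factors on the left are $O(|x|)$ and $\alpha_i\sim x^2$, so $E$ is bounded. At all other points of $X$ it is finite. A holomorphic function on $X$ is constant, which proves the first claim.

If the line is good, then $\alpha_i$ and $\alpha_j$ have no common zero on $X$. Suppose that $E\neq0$. Since $\beta_k-\alpha_i=O(|x|)$, equation (\ref{key}) shows that $\alpha_j-\alpha_i$ has a pole at every pole of $x$. It is therefore nonconstant, and it has a zero at a point where $x$ is finite. At that point (\ref{key}) gives $\alpha_i=0$, and so $\alpha_j=0$, a contradiction. Hence $E=0$.

The nonconstant function $\alpha_i$ has a zero, so $\alpha_j\not\equiv\alpha_i$. Now (\ref{key}) gives $\beta_k\equiv\alpha_i$, and $E=0$ gives $\beta_l\equiv\alpha_j$.
\end{proof}

The next lemma passes from the smallest singular value to all of them. If $A$ is nonderogatory, each eigenvalue $\lambda$ lies in the open set $\Omega(A)$, and we write $\Omega_\lambda$ for the component that contains it.

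\begin{lemma}\label{lem:divide}
Let $A$ be nonderogatory. Suppose that, for each eigenvalue $\lambda$, infinitely many lines through $\lambda$ contain a segment of positive length in $\Omega_\lambda$ on which $s_1^A(z)$ is a singular value of $B-zI$. Then $P_A$ divides $P_B$.
\end{lemma}
\begin{proof}
Let $Q$ be an irreducible factor of $P_A$, monic in $t$. By (\ref{growth}), $Q(z,w,0)$ is not constant. It divides (\ref{det}), so $Q(\lambda,\bar\lambda,0)=0$ for some eigenvalue $\lambda$. Since $0$ is a simple root of $P_A(\lambda,\bar\lambda,t)$, the quotient $P_A/Q$ does not vanish at $(\lambda,\bar\lambda,0)$. It follows that $Q^2$ does not divide $P_A$, and that
\[
Q(z,\bar z,t_1^A(z))=0
\]
for $z$ near $\lambda$. This equation holds throughout $\Omega_\lambda$, where $t_1^A$ is a simple root and hence real analytic.

By hypothesis, the resultant of $Q$ and $P_B$ with respect to $t$ then vanishes on infinitely many complex lines $\{(z(x),w(x)):x\in\mathbb{C}\}$. It is therefore zero, and $Q$ divides $P_B$. This holds for every $Q$, and $P_A$ has no repeated factor.
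\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The hypothesis says that $\rho_A=\rho_B$. Hence the spectra are the same set, and $t_1^At_2^B=t_2^At_1^B$ on $\mathbb{C}$. Consider the continuous function
\[
E:=(t_2^B-t_1^B)-(t_2^A-t_1^A).
\]
By Lemma \ref{lem:ratio}, every line splits into finitely many intervals on which $E$ is constant. So $E$ is constant on every line, and thus on $\mathbb{C}$.

Suppose that $E\neq0$. Exchanging $A$ and $B$ if necessary, we may assume that $E<0$. Then $t_2^A\geq t_2^A-t_1^A\geq-E>0$ everywhere, so $A$ is nonderogatory. By Lemma \ref{lem:good} there is a good line, and on it Lemma \ref{lem:ratio} gives $E=0$, a contradiction.

Hence $E=0$, and in particular $\Omega(A)=\Omega(B)$. As in (\ref{key}),
\[
(t_1^B-t_1^A)(t_2^A-t_1^A)=0 .
\]
So on $\Omega(A)$ we have $t_1^B=t_1^A$, and then $t_2^B=t_2^A$. This is part 1.

If $A$ is nonderogatory, the common spectrum lies in $\Omega(A)=\Omega(B)$, so $B$ is nonderogatory too. By part 1 and Lemma \ref{lem:divide}, each of $P_A$ and $P_B$ divides the other. This proves part 2.
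\end{proof}

Among nonderogatory matrices of a given size, then, the two families of sets carry exactly the same information.

\begin{corollary}\label{cor:equiv}
If $A$ is nonderogatory, the following are equivalent:
\begin{enumerate}
\item $S_\epsilon(A)=S_\epsilon(B)$ for all $\epsilon\in(0,1)$.
\item $m=n$ and $\Lambda_\epsilon(A)=\Lambda_\epsilon(B)$ for all $\epsilon>0$.
\item $A$ and $B$ have super-identical pseudospectra.
\end{enumerate}
\end{corollary}
\begin{proof}
Clearly 3 implies 1 and 2. Theorem \ref{thm:main} shows that 1 implies 3, and Lemma \ref{lem:divide} shows that 2 implies 3.
\end{proof}

For $2$ by $2$ matrices, the equivalence of 2 and 3 can be found in \cite{BCS}. The lemmas also give a local result, valid for any pair of singular values.

\begin{corollary}\label{cor:local}
Let $A$ be nonderogatory, let $i\neq j$, and let $U$ be an open set containing no eigenvalue of $A$ or $B$. If $s_i^A/s_j^A=s_k^B/s_l^B$ on $U$, then $s_i^A=s_k^B$ and $s_j^A=s_l^B$ on $U$.
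\end{corollary}
\begin{proof}
Take a good line through $z_0\in U$. On a short interval $0<x<\delta$, the four squared singular values are branches. Apply Lemma \ref{lem:ratio} and let $x\to0$.
\end{proof}

Thus, for a nonderogatory matrix and $1\leq k<n$, the relative error $s_1^A/s_{k+1}^A$ of the best rank $k$ approximation to the resolvent, given on any small disk, determines the resolvent norm on that disk. The case $k=n-1$ shows that the condition spectra \cite{KS} of such a matrix, which are defined through the condition number of $A-zI$, determine its pseudospectra.

\section{How Many Contours Are Needed?}\label{sec:contours}
In this section $A$ and $B$ are both $n$ by $n$, and $N:=n(n-1)$. We will use the fact that, by continuity,
\begin{equation}\label{boundary}
t_1^A=\epsilon^2t_2^A\quad\mbox{on }\partial S_\epsilon(A).
\end{equation}

\begin{theorem}\label{thm:finite}
If $A$ is nonderogatory, $B$ has the same size, and $S_\epsilon(A)=S_\epsilon(B)$ for $N^2$ distinct values of $\epsilon$, then $A$ and $B$ have super-identical pseudospectra. On the other hand, for $n\geq3$ and any $n-2$ sufficiently small values of $\epsilon$, there are two nonderogatory $n$ by $n$ matrices that share these sets but have different pseudospectra.
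\end{theorem}
\begin{proof}
Take a good line through an eigenvalue $\lambda$ of $A$. The function $\rho_A$ is continuous, vanishes at $\lambda$, and tends to $1$ at infinity. For each given $\epsilon$, mark the first point on either side of $\lambda$ at which $\rho_A=\epsilon$. This gives $2N^2$ points of $\Omega_\lambda$, each on a common boundary $\partial S_\epsilon(A)=\partial S_\epsilon(B)$. By (\ref{boundary}), at each marked point one of the $N^2$ functions
\[
\Delta_{ijkl}:=\alpha_i\beta_l-\alpha_j\beta_k,\qquad i\neq j,\quad k\neq l,
\]
vanishes, with $\alpha_i=t_1^A$ at that point.

The product of those $\Delta_{ijkl}$ that are not identically zero is fixed by the Galois group and has no pole where $x$ is finite. Each factor is $O(|x|^3)$, so the product is a nonzero polynomial in $x$ of degree at most $3N^2$. Since $\Delta_{jilk}=-\Delta_{ijkl}$, its real zeros are all multiple, so it cannot vanish at all $2N^2$ marked points. Hence the function $\Delta_{ijkl}$ belonging to some marked point is identically zero, and $\beta_k\equiv\alpha_i$ by Lemma \ref{lem:ratio}. Near that point $\alpha_i=t_1^A$, because $t_1^A$ is simple there. Lemmas \ref{lem:good} and \ref{lem:divide} now give $P_A=P_B$.

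For the second statement, let $W$ have superdiagonal entries $1<a_1<\cdots<a_{n-1}<2$ and zeros elsewhere. The singular values of $W-zI$ depend only on $r=|z|$. By compactness, there is $\epsilon_0>0$ such that $\rho_W\geq\epsilon_0$ for $r\geq1/4$ and all such $W$. Since $W$ has nonnegative entries,
\[
r/s_1^W(r)=\Bigl\|\sum_{k=0}^{n-1}(W/r)^k\Bigr\|
\]
is nonincreasing. For $r\leq1/4$, the function $s_2^W$ has Lipschitz constant $1$ and satisfies $s_2^W(r)\geq1-r>r$, so $r/s_2^W(r)$ is strictly increasing. Thus $\rho_W$ is strictly increasing on $[0,1/4]$. For $\epsilon<\epsilon_0$, the set $S_\epsilon(W)$ is therefore a disk about $0$ whose radius depends continuously on the $a_j$.

A continuous map from a nonempty open subset of $\mathbb{R}^{n-1}$ to $\mathbb{R}^{n-2}$ is not injective, so two different matrices $W$ share the $n-2$ disks. Their singular values $0,a_1,\ldots,a_{n-1}$ differ, and by Corollary \ref{cor:equiv} so do their pseudospectra.
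\end{proof}

For most matrices far less is needed. Fix $\epsilon\in(0,1)$, put $\tau:=\epsilon^2$, and define
\[
R_A(z,w):=(1-\tau)^{-N}\prod_{i\neq j}(t_i-\tau t_j),\qquad
z_{ij}:=\frac{\lambda_i-\tau\lambda_j}{1-\tau}\quad(i\neq j),
\]
where $t_1,\ldots,t_n$ are the roots of $P_A(z,w,t)$. Being symmetric in the roots, $R_A$ is a polynomial in $z$, $w$, and the entries of $A$ and $A^H$. As $w\to\infty$ with $z$ fixed, the numbers $t_i/w$ tend to the numbers $z-\lambda_i$, and similarly as $z\to\infty$. So $R_A$ has degree $N$ in each variable, and the coefficients of $w^N$ and of $z^N$ are, respectively,
\begin{equation}\label{leading}
\prod_{i\neq j}(z-z_{ij})\qquad\mbox{and}\qquad\prod_{i\neq j}(w-\bar z_{ij}).
\end{equation}
Call $A$ {\em $\epsilon$-generic} if $R_A$ is irreducible in $\mathbb{C}[z,w]$ and the $N$ numbers $z_{ij}$ are distinct. The eigenvalues are then distinct, since $z_{ij}\neq z_{ji}$.

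\begin{lemma}\label{lem:generic}
For $n\geq3$ and $\epsilon\in(0,1)$, the matrices that are not $\epsilon$-generic form a proper real algebraic subset of $\mathbb{C}^{n\times n}$.
\end{lemma}
\begin{proof}
If $V$ and $V'$ are finite dimensional spaces of polynomials, then $\{FG:F\in V,\ G\in V'\}$ is an algebraic set, because the image of a projective variety under a morphism is closed. So reducibility of $R_A$ is a real algebraic condition on $A$. The same is true of a coincidence among the $z_{ij}$, by (\ref{leading}). It remains to find one $\epsilon$-generic matrix.

Choose $\lambda_1,\ldots,\lambda_n$, no three collinear, so that the $z_{ij}$ are distinct, and consider the upper triangular matrices with this diagonal. Let $\mathcal I$ and $\mathcal K$ be sets of ordered pairs $(i,j)$, $i\neq j$. Say that a polynomial has {\em type} $(\mathcal I,\mathcal K)$ if it has degree $|\mathcal I|$ in $z$ and $|\mathcal K|$ in $w$, and its leading coefficients with respect to $w$ and $z$ are constant multiples of $\prod_{\mathcal I}(z-z_{ij})$ and $\prod_{\mathcal K}(w-\bar z_{ij})$. By (\ref{leading}), in any factorization of $R_A$ each factor has a type, the sets $\mathcal I$ partition the pairs, and so do the sets $\mathcal K$.

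Taking for $V$ and $V'$ the spans of the polynomials of two complementary types, we see that having a factor of a given type is also an algebraic condition. An affine space is not a finite union of proper algebraic subsets. So it suffices to find, for each type that a nonconstant proper factor could have, one matrix for which $R_A$ has no factor of that type.

Put $d_i:=(z-\lambda_i)(w-\bar\lambda_i)$. For the diagonal matrix, $R_A$ is the product of the irreducible polynomials
\[
\frac{d_i-\tau d_j}{1-\tau}=(z-z_{ij})(w-\bar z_{ij})-\frac{\tau|\lambda_i-\lambda_j|^2}{(1-\tau)^2}.
\]
This takes care of all types with $\mathcal I\neq\mathcal K$.

Now let $\mathcal I=\mathcal K$ be neither empty nor the set of all pairs. Since $n\geq3$, one can pass from any pair to any other by changing one entry at a time. Hence there are distinct $i,j,k$, with $i<j$, such that $\mathcal I$ contains exactly one of $(i,k)$ and $(j,k)$, or exactly one of $(k,i)$ and $(k,j)$. Put $c=\tau$ in the first case and $c=1/\tau$ in the second. Let the only nonzero off-diagonal entry of $A$ be a $1$ in position $(i,j)$. Then $P_A$ has the factors $(t-d_i)(t-d_j)-t$ and $t-d_k$, so $R_A$ is divisible by
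\[
\Pi:=(d_i-cd_k)(d_j-cd_k)-cd_k .
\]
If $R_A$ had a factor of type $(\mathcal I,\mathcal I)$, its greatest common divisor with $\Pi$ would have the type of $d_i-cd_k$ or of $d_j-cd_k$. We would then have $\Pi=(d_i-cd_k+b)(d_j-cd_k+b')$ with constants $b$ and $b'$, that is,
\[
b'(d_i-cd_k)+b(d_j-cd_k)+bb'+cd_k=0 .
\]
But $d_i,d_j,d_k,1$ are linearly independent, because $\lambda_i,\lambda_j,\lambda_k$ are not collinear. This forces $b=b'=0$ and then $c=0$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:arc}
Let $n\geq3$ and $\epsilon\in(0,1)$. Let $A$ be $\epsilon$-generic, as almost every $n$ by $n$ matrix is, and let $B$ be any $n$ by $n$ matrix. If $\partial S_\epsilon(A)$ and $\partial S_\epsilon(B)$ have infinitely many points in common, then $A$ and $B$ have super-identical pseudospectra.
\end{theorem}
\begin{proof}
By (\ref{boundary}), $R_A$ and $R_B$ have infinitely many common zeros. Since $R_A$ is irreducible, it divides $R_B$, and (\ref{leading}) gives $R_A=R_B$.

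We first show that the eigenvalues agree. By (\ref{leading}), $R_A$ determines the sums $\sum_{i\neq j}(\lambda_i-\tau\lambda_j)^k$ for $k\geq1$. In terms of $p_k:=\sum_i\lambda_i^k$, such a sum equals
\[
\bigl(n(1+(-\tau)^k)-(1-\tau)^k\bigr)\,p_k
\]
plus a polynomial in $p_1,\ldots,p_{k-1}$. The coefficient of $p_k$ is at least $(n-1)(1-\tau)>0$. So all the $p_k$ are determined, and $B$ has the same simple eigenvalues as $A$.

Let $Y$ be the compact connected Riemann surface whose function field is a splitting field of $P_AP_B$ over the function field of the curve $R_A=0$. On $Y$, the coordinates $z,w$ and the roots $\alpha_i$ of $P_A$ and $\beta_i$ of $P_B$ are meromorphic. Since $R_A=R_B=0$ there, we can number the roots so that
\[
\alpha_1=\tau\alpha_2,\qquad\beta_1=\tau\beta_2 .
\]
We claim that $E:=\beta_1-\alpha_1$ is constant. It is finite wherever $z$ and $w$ are. These two functions have no common pole, since $R_A/(zw)^N\to1$ when both tend to infinity. Near a pole of $w$,
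\[
(A^H-wI)(A-zI)=w(zI-A)+O(1).
\]
Diagonalizing $A$ and applying Gershgorin's theorem, we find that the roots are $w(z-\lambda_i)+O(1)$, one for each $i$. Let $\alpha_1$ and $\alpha_2$ correspond to $i$ and $j$. Then $\alpha_1=\tau\alpha_2$ forces $z=z_{ij}$ at the pole. The same reasoning applies to $\beta_1$ and $\beta_2$, and it yields the same pair $(i,j)$, because the $z_{ij}$ are distinct. So $E$ is bounded near the pole. Poles of $z$ are handled in the same way, with $z(wI-A^H)$ in place of $w(zI-A)$. This proves the claim.

It follows that the resultant of $P_A(z,w,t)$ and $P_B(z,w,t+E)$ with respect to $t$ is divisible by $R_A$. This resultant is a product of $n^2$ differences of roots, each $O(1+|z|+|w|)$ by (\ref{growth}), so its total degree is at most $n^2$. The total degree of $R_A$ is $2n(n-1)>n^2$. Hence the resultant is zero, and the two polynomials have a common factor.

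Finally, $P_A$ is irreducible. Indeed, if $P_A=QQ'$ nontrivially, the product of $t-\tau t'$ over the roots $t$ of $Q$ and $t'$ of $Q'$ would be a factor of $R_A$ whose degree in $w$ lies strictly between $0$ and $N$. Therefore $P_B(z,w,t+E)=P_A(z,w,t)$. Setting $w=\bar z$ shows that $E$ is real and $t_1^B=t_1^A+E$ on $\mathbb{C}$. Both $t_1^A$ and $t_1^B$ have minimum $0$, so $E=0$.
\end{proof}

\section{Approximate Ratios and Possible Shapes}\label{sec:approx}
The preceding results use exact data. Pal and Yakubovich \cite[Theorem 4.1]{PY} showed, using direct sums, that suitably chosen pseudospectra of a nilpotent matrix can be fitted between prescribed nested domains about the origin. For the ratio one can prescribe the entire function, up to a small error, and do so while the resolvent norm tends to infinity.

\begin{theorem}\label{thm:approx}
Let $f:\mathbb{C}\to[0,1]$ be continuous, with $f(z)\to1$ as $z\to\infty$, and let $\eta\in(0,1)$. There are nilpotent matrices $B_M$, $M>0$, all of one size depending on $f$ and $\eta$, such that for all sufficiently large $M$,
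\[
|\rho_{B_M}(z)-f(z)|<\eta\quad\mbox{for all }z\neq0,
\]
while $s_1^{B_M}\to0$ uniformly on bounded sets as $M\to\infty$.
\end{theorem}
\begin{proof}
Put $\delta:=\eta/2$ and $\xi(z):=[1,z,\ldots,z^{d-1}]^T$. We first find $d$ and invertible matrices $X_1,X_2$ such that
\begin{equation}\label{g}
g(z):=\|X_2\xi(z)\|/\|X_1\xi(z)\|\quad\mbox{satisfies}\quad|g-f|<\delta\mbox{ on }\mathbb{C}.
\end{equation}
For this we use Berezin's kernel \cite{Ber} on the Riemann sphere,
\[
k_d(z,\zeta):=d\left(\frac{|1+z\bar\zeta|^2}{(1+|z|^2)(1+|\zeta|^2)}\right)^{d-1}=d\cos^{2d-2}(\vartheta/2),
\]
where $\vartheta$ is the angular distance from $z$ to $\zeta$. It has integral $1$ with respect to normalized area $\mu$ and concentrates at $\zeta=z$ as $d\to\infty$. So for $\phi$ positive and continuous on the sphere, $\int k_d(z,\zeta)\phi(\zeta)\,d\mu(\zeta)\to\phi(z)$ uniformly. The integral equals $\xi(z)^HG\xi(z)/(1+|z|^2)^{d-1}$ for a Hermitian matrix $G$, which is positive definite because the polynomials $(1+z\bar\zeta)^{d-1}$ span all polynomials of degree less than $d$. Let $X_1$ and $X_2$ be the matrices $G^{1/2}$ for $\phi=1$ and $\phi=(f+\delta/2)^2$. Then (\ref{g}) holds for large $d$.

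Let $e_d$ be the last unit vector, and define
\[
B_M:=C_1\oplus C_2,\qquad
C_i:=\begin{bmatrix}X_iJ_dX_i^{-1}&MX_ie_d\\0&0\end{bmatrix}.
\]
Since $(zI-J_d)^{-1}e_d=z^{-d}\xi(z)$, we have
\[
(zI-C_i)^{-1}=\begin{bmatrix}X_i(zI-J_d)^{-1}X_i^{-1}&(M/z)\,y_i(z)\\0&1/z\end{bmatrix},
\qquad y_i(z):=z^{-d}X_i\xi(z).
\]
In the following estimates, implied constants do not depend on $z$ or $M$.

The diagonal blocks have norm $O(|z|^{-1}+|z|^{-d})=O(\|y_1(z)\|)$. Hence the resolvent of $B_M$, divided by $M\|y_1(z)\|/|z|$, is within $O(|z|/M)$ of a matrix whose nonzero singular values are $1$ and $g(z)$. For $0<|z|\leq M^{2/3}$ this gives
\[
\rho_{B_M}=\min(g,1/g)+O(M^{-1/3}),
\]
and $|\min(g,1/g)-f|<\delta$ by (\ref{g}), since $f\leq1$.

Now let $r=|z|\geq M^{2/3}$ and $a_i:=M\|X_ie_d\|$. The matrix $C_i$ is within $O(1)$ of one that is unitarily similar to $a_iJ_2\oplus0$. By (\ref{psi}), $1/\psi_{a_i}(r)\leq(r+a_i)/r^2=O(M^{-1/3})$, so
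\[
s_1^{C_i}(z)=\psi_{a_i}(r)\bigl(1+O(M^{-1/3})\bigr).
\]
Again by (\ref{psi}), $\psi_{a_1}/\psi_{a_2}$ lies between $1$ and $a_2/a_1=g(\infty)\in[1-\delta,1+\delta]$. Since $s_2^{B_M}\leq\max_is_1^{C_i}$, we obtain $1\geq\rho_{B_M}(z)\geq1-\delta-O(M^{-1/3})$. In this region $f\to1$ uniformly as $M\to\infty$, so the first assertion follows.

The second assertion follows from $s_1^{B_M}(z)\leq|z|^{d+1}/(M\|X_1\xi(z)\|)$.
\end{proof}

Taking $f=\rho_{J_n}$, we get matrices whose ratio is uniformly close to that of a Jordan block, but whose $\epsilon$-pseudospectrum, for any given $\epsilon$, contains any given disk. So Theorem \ref{thm:main} has no approximate version that is uniform in the size and norm of $B$.

We also find a topological difference between the two families. Every component of a pseudospectrum contains an eigenvalue \cite[Theorem 2.4]{TE}. But let $\epsilon\in(0,1)$, and let $K$ be a compact subset of a bounded open set $U$. Choosing $f=0$ on $K$, $f=1$ outside $U$, and $\eta<\min(\epsilon,1-\epsilon)$ gives a nilpotent $B$ with
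\[
K\subset S_\epsilon(B)\subset U\cup\{0\}.
\]
Thus $S_\epsilon(B)$ can have arbitrarily many components that contain no eigenvalue.

\section{Inner Products of Singular Vectors}\label{sec:inner}
Let $u_1(z)$ and $v_1(z)$ be left and right singular vectors for the largest singular value of $(A-zI)^{-1}$, and put $c_A(z):=|u_1(z)^Hv_1(z)|$. Contours of $c_A$ are plotted in \cite{GKS} next to those of $\rho_A$, and the derivative of $s_1^A$ is expressed there in terms of this inner product. We need that relation in the form
\begin{equation}\label{eikonal}
|\nabla s_1^A|=c_A\quad\mbox{almost everywhere},
\end{equation}
for any choice of the singular vectors. To verify it, note that $s_1^A(z+h)\leq\|s_1^A(z)v_1-hu_1\|$, with equality at $h=0$. Wherever the Lipschitz function $s_1^A$ is positive and differentiable, the two sides have the same gradient at $h=0$, and its length is $c_A(z)$.

Since $c_A=1$ almost everywhere for all normal matrices, $c_A$ alone does not determine the pseudospectra. Together with the eigenvalues it does, and here the dependence is stable under small relative errors in $c_A$.

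\begin{theorem}\label{thm:inner}
Suppose that every eigenvalue of $A$ is an eigenvalue of $B$, and that $c_B\leq Kc_A$ almost everywhere, where $K\geq1$. Then $\Lambda_\epsilon(A)\subset\Lambda_{K\epsilon}(B)$ for all $\epsilon>0$. In particular, if $A$ and $B$ have the same spectrum and $c_A=c_B$ almost everywhere, then they have the same pseudospectra.
\end{theorem}
\begin{proof}
We use the scaling device familiar from eikonal equations \cite{Ishii}, with superharmonicity taking the place of a positive right-hand side. For $K'>K$ and $\eta>0$, let
\[
h:=\max(s_1^B/K'-s_1^A-\eta,\ 0).
\]
This is a Lipschitz function that vanishes for large $|z|$ and near the eigenvalues of $A$. Off the spectrum, $\log s_1^A=-\log\|(A-zI)^{-1}\|$ is superharmonic and locally Lipschitz, so
\[
\int_{\mathbb{C}}\frac{\nabla s_1^A\cdot\nabla h}{s_1^A}\geq0 .
\]
Almost everywhere on $\{h=0\}$ we have $\nabla h=0$. Almost everywhere on $\{h>0\}$, (\ref{eikonal}) gives
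\[
\nabla s_1^A\cdot\nabla h\leq-(1-K/K')\,|\nabla s_1^A|^2 .
\]
So $\nabla s_1^A$ vanishes almost everywhere on $\{h>0\}$, and then so does $\nabla s_1^B$. Thus $\nabla h=0$ almost everywhere, and $h\equiv0$. Letting $\eta\to0$ and $K'\to K$ gives $s_1^B\leq Ks_1^A$.
\end{proof}

\section{Some Consequences and Open Problems}\label{sec:open}
Two $n$ by $n$ matrices with super-identical pseudospectra are similar \cite{AGV}. They also satisfy $\|p(A)\|\leq\sqrt n\,\|p(B)\|$ for every polynomial $p$ \cite{FBR}, where $\sqrt n$ can be replaced by $\sqrt{n-2}$ if $n\geq4$ \cite{RW}. By Theorem \ref{thm:main}, the sets $S_\epsilon(A)$ of a nonderogatory matrix therefore determine its Jordan form, and they determine the norms of its powers to within these factors. They need not determine these norms exactly, since \cite{FBR} contains nonderogatory $4$ by $4$ matrices with super-identical pseudospectra and $\|A^2\|\neq\|B^2\|$.

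Theorem \ref{thm:finite} places the number of sets needed in the worst case between $n-1$ and $n^2(n-1)^2$. We do not know its true order. Nor do we know whether part 1 of Theorem \ref{thm:main} extends to the ratios $s_1/s_{k+1}$, $k\geq2$, when both matrices are derogatory. Corollary \ref{cor:local} covers all other cases.

Our proofs establish uniqueness but do not give a practical method for computing $s_1^A$ from $\rho_A$. By Theorem \ref{thm:approx}, an error bound for such a method would have to use some further information, such as the size and norm of the matrix. Finally, the proofs in Sections \ref{sec:pseudo} and \ref{sec:contours} depend on the singular values being algebraic functions of $z$ and $\bar z$, and it would be interesting to know whether part 1 of Theorem \ref{thm:main} holds for compact operators.

\begin{thebibliography}{99}
\bibitem{AGV} G. Armentia, J.-M. Gracia, and F. E. Velasco, {\em Identical pseudospectra of any geometric multiplicity}, Linear Algebra Appl., 436 (2012), pp. 1683--1688.
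\bibitem{Ber} F. A. Berezin, {\em General concept of quantization}, Comm. Math. Phys., 40 (1975), pp. 153--174.
\bibitem{BCS} C. D. Brooks, A. A. Condori, and N. Seguin, {\em Polynomially isometric matrices in low dimensions}, arXiv:2003.00169.
\bibitem{CG} M. Crouzeix and A. Greenbaum, {\em Update to: Spectral sets: numerical range and beyond}, arXiv:2609.22460.
\bibitem{FBR} M. Fortier Bourque and T. Ransford, {\em Super-identical pseudospectra}, J. Lond. Math. Soc. (2), 79 (2009), pp. 511--528.
\bibitem{GKS} A. Greenbaum, F. Kyanfar, and A. Salemi, {\em When is the resolvent like a rank one matrix?}, SIAM J. Matrix Anal. Appl., 47 (2026), pp. 1326--1348. Our references are to the January 2025 preprint, arXiv:2501.07686.
\bibitem{GT} A. Greenbaum and L. N. Trefethen, {\em Do the pseudospectra of a matrix determine its behavior?}, Technical Report TR 93-1371, Cornell University, 1993.
\bibitem{GW} A. Greenbaum and N. Wellen, {\em Comparison of $K$-spectral set bounds on norms of functions of a matrix or operator}, Linear Algebra Appl., 694 (2024), pp. 52--77.
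\bibitem{Ishii} H. Ishii, {\em A simple, direct proof of uniqueness for solutions of the Hamilton--Jacobi equations of eikonal type}, Proc. Amer. Math. Soc., 100 (1987), pp. 247--251.
\bibitem{Kato} T. Kato, {\em Perturbation Theory for Linear Operators}, 2nd ed., Springer, 1976.
\bibitem{KS} S. H. Kulkarni and D. Sukumar, {\em The condition spectrum}, Acta Sci. Math. (Szeged), 74 (2008), pp. 625--641.
\bibitem{PY} A. Pal and D. V. Yakubovich, {\em Infinite-dimensional features of matrices and pseudospectra}, arXiv:1609.08325.
\bibitem{RW} T. Ransford and N. Walsh, {\em A four-mean theorem and its application to pseudospectra}, arXiv:2109.14472.
\bibitem{TE} L. N. Trefethen and M. Embree, {\em Spectra and Pseudospectra}, Princeton University Press, 2005.
\end{thebibliography}

\end{document}
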